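\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Short Competitive Analysis of Fluid Task Cloning
with Non-increasing Residual Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloning tasks is a standard remedy for stragglers in a MapReduce cluster.
Xu and Lau combined it with SRPT in the SRPTMS+C scheduler, and stated
that this scheduler is $(1+\eps)$-speed $o(1/\eps^2)$-competitive for the
expected weighted sum of flowtimes. We show that the statement is false
as printed, and give a short proof of a corrected one. The correction
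concerns the preemptive, fractional (``fluid'') form of the scheduler,
which is the form that their analysis treats, with jobs ranked by expected
remaining workload per unit weight. We assume that workloads are
independent and that no task's expected remaining workload grows with
service; constant and exponential workloads qualify. For every
$0<\eps<1$, the ratio at speed $1+\eps$ is then at most
$\frac{2}{1-\eps}\cdot\frac{C+1+\eps}{\eps^2}$ against any
non-anticipating policy that runs at most $C$ copies of a task. The same
parameter $C$ occurs in their proof. Our proof estimates one sum over
pairs of jobs in two ways, and uses no potential function or linear
program.
\end{abstract}

\section{Introduction}
A MapReduce job runs a set of map tasks and then a set of reduce tasks.
Each phase ends only with its slowest task, so one straggler can hold up
the whole job. Running several clones of a task shortens the wait, but
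takes machines away from other jobs.

The SRPTMS+C scheduler of Xu and Lau \cite{XL} addresses this trade-off.
It ranks jobs by weighted Shortest Remaining Processing Time (SRPT),
shares the cluster among the top $\eps$ fraction of the weight, and spends
a job's surplus machines on clones. Their main result
\cite[Theorem~2]{XL} says that it is $(1+\eps)$-speed
$o(1/\eps^2)$-competitive for $0<\eps<1$. Their potential-function
argument ends with the ratio $(C+1+\eps)/\eps^2$, where $C$ is the largest
number of copies of a task in the optimal schedule.

That theorem cannot be proved at its literal strength, because it is
false. The scheduler is defined without preemption, and two jobs suffice
to make its ratio unbounded. The analysis in \cite{XL} treats a fluid
scheduler instead, in which every job holds its exact fractional share at
all times. Even there it has a gap: the potential depends on the total
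alive weight, so it can jump upward at an arrival. The argument also never
uses the ranking of the jobs, although a bad ranking makes the ratio
unbounded.

We prove the $O(1/\eps^2)$ bound, for fixed $C$, for the fluid scheduler.
We keep the speed $1+\eps$, the sharing fraction $\eps$, the whole range
$0<\eps<1$, arbitrary weights, the precedence between phases, and
job-dependent speedup functions. We rank by expected remaining workload,
and we restrict the workload distributions. The contributions are as
follows.

\begin{itemize}
\item After discussing earlier work in Section~\ref{sec:related}, we set
up the fluid model. Its restriction on the distributions is that serving a
task never increases its expected remaining workload
(Section~\ref{sec:model}).
\item In this model we prove the ratio
$\frac{2}{1-\eps}\cdot\frac{C+1+\eps}{\eps^2}$ by double counting. The
same proof covers arbitrary workloads if they are revealed on arrival, or
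if the ranking is changed to latest arrival first
(Section~\ref{sec:online}).
\item We show that the bound fails without preemption, and that it fails
for general distributions under the ranking of \cite{XL} when that ranking
includes a variance term. We also show that $C$ cannot be dropped, that
$o(\cdot)$ must be read as $O(\cdot)$, and that some factor diverging as
$\eps\to1$ is necessary (Section~\ref{sec:limits}).
\end{itemize}

\section{Related work}\label{sec:related}
Speed augmentation is due to Kalyanasundaram and Pruhs \cite{KP}. The
sharing rule comes from the LAPS scheduler of Edmonds and Pruhs \cite{EP},
which favours the latest arrivals. Both LAPS and multi-machine SRPT
\cite{FM} were shown to be scalable by potential functions. Xu et al.\
\cite{XVLZ} analyse related redundancy schedulers by dual fitting and
potential functions. Task cloning is also studied in \cite{XLYVH}, which
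we have not consulted; our statements about SRPTMS+C refer to \cite{XL}.

The closest argument to ours, and the simplest we know for LAPS, is that
of J\"ager, Lindermayr and Zondervan \cite{JLZ}; see also \cite{GGKS}.
They charge a job for waiting up to some time, and charge its later
service to the capacity used by the optimum. Lemma~\ref{lem:upper} makes
the same kind of split. Their single-machine LAPS ratio, at our
parameters, is our bound without the term $C$. Their theorem requires a
price for each job that never rises. Under SRPT the natural price, the
weight ranked at or below the job, does rise. The step we add is
Proposition~\ref{prop:pair}, which bounds the mutual delay of two jobs
however often they exchange ranks.

The other ingredients are classical. Pairwise delays are used in
\cite{MPT}. The minimum in the proof of Proposition~\ref{prop:pair}
underlies the dual variables of Anand, Garg and Kumar \cite{AGK}. A job
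with surplus machines shortens its critical path; this observation goes
back to Graham \cite{G} and is applied to flowtime in \cite{ALLM}. None of
these results is needed in our proofs.

\section{System Model and Problem Formulation}\label{sec:model}
There are $M$ identical machines and finitely many jobs
$J_1,J_2,\dots$, numbered so that their arrival times satisfy
$0\le a_1\le a_2\le\cdots$. Job $J_i$ has weight $w_i>0$ and consists of
map tasks and reduce tasks. If it completes at time $f_i$, it is
\emph{alive} during $(a_i,f_i]$. An unfinished task of an alive job is
\emph{ready} if it is a map task, or if all map tasks of the job have
finished.

\subsection{Speedup from clones}
Time is continuous, and a policy may change its allocation at any moment.
A ready task in phase $c$ of $J_i$ that holds $x\ge0$ machines, with $x$
real, is served at rate $s_i^c(x)$ times the machine speed. It finishes
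when its service reaches its workload. As in \cite{XL}, $s_i^c$ is
non-negative, concave and increasing, with $s_i^c(1)=1$ and
$s_i^c(x)\le x$. Hence $s_i^c(x)=x$ on $[0,1]$.

\subsection{Random workloads}
Task workloads are independent positive random variables with finite
means. Policies are \emph{non-anticipating}: they know the distribution of
a workload, but learn about its value only by serving the task. An
unfinished task with workload $p$ and service $y$ has expected remaining
workload $e(y)=\E[p-y\mid p>y]$.

\begin{assumption}\label{as}
For every task, $e(y)$ is non-increasing in $y$.
\end{assumption}

Constant, uniform and exponential workloads satisfy this assumption.
Pareto workloads do not.

Let $U_i(t)$ be the sum of $e(y)$ over the unfinished tasks of $J_i$, and
let $P_i=U_i(a_i)$ be the mean workload of the job. Under
Assumption~\ref{as}, $U_i$ is non-increasing and is zero from $f_i$ on.
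Since $y+e(y)$ is non-decreasing, $U_i$ is Lipschitz between task
completions.

Let $v_i(t)$ be the total rate at which $J_i$ is served. Then
$U_i(t)+\int_0^t v_i$ is the conditional expectation of the job's workload
given the history up to $t$. It is thus a martingale, and its total
variation is integrable. So for every bounded process $H$ that is
determined by the past (predictable),
\begin{equation}\label{eq:drift}
\E\int H\,v_i\,dt=\E\int H\,(-dU_i).
\end{equation}
For constant workloads this is just $U_i'=-v_i$, and all expectations
below can be ignored.

\subsection{Objective and benchmark}
The cost of a policy is $\E\sum_i w_i(f_i-a_i)$. We write $\ALG$ for the
cost of the algorithm at speed $1+\eps$. The \emph{benchmark} is any
unit-speed policy that never gives a task more than $C$ machines, and
$\OPT$ is its cost. It may preempt, and it may know all arrivals and
distributions in advance. Taking $C=M$ leaves its allocations
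unrestricted.

Stars mark the benchmark's quantities. Since only expected costs are
compared, we run it on an independent copy of the workloads.

\section{Online scheduling with cloning}\label{sec:online}

\subsection{The fluid SRPTMS+C algorithm}
At time $t$, rank the alive jobs so that a smaller $U_i(t-)/w_i$ means a
higher rank. Ties are broken by any rule that depends only on the past.
Let $W(t)$ be the total alive weight, and let $W_i(t)$ be the weight of
$J_i$ and the jobs ranked below it. The intervals $(W_i-w_i,W_i]$
partition $(0,W]$. Job $J_i$ receives
\begin{equation}\label{eq:share}
g_i=\frac{M}{\eps W}\,\bigl|(W_i-w_i,W_i]\cap((1-\eps)W,W]\bigr|
\le\frac{Mw_i}{\eps W}
\end{equation}
machines, where $|\cdot|$ denotes length. This is the share defined in
\cite{XL}.

If $g_i$ is at most the number of ready tasks of $J_i$, the share is
spread over them with at most one machine per task. Then
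$v_i=(1+\eps)g_i$. Otherwise it is spread evenly, and we call $J_i$
\emph{cloned}. Each ready task is then served at rate at least $1+\eps$.
In both cases $v_i\le(1+\eps)g_i$. Our results apply to every schedule
that obeys these rules.

\begin{remark}
In \cite{XL}, the place of $U_i$ is taken by
\begin{equation}\label{eq:XL}
\hat U_i=m_i(t)(E_i^m+r\sigma_i^m)+r_i(t)(E_i^r+r\sigma_i^r).
\end{equation}
Here $m_i(t)$ and $r_i(t)$ count unscheduled map and reduce tasks, $E_i^c$
and $\sigma_i^c$ are their means and standard deviations, and $r$ is a
parameter. Under preemption one must say how a partly served task counts.
For constant workloads, counting its unserved fraction gives
$\hat U_i=U_i$. For exponential workloads, counting it in full gives
$\hat U_i=(1+r)U_i$. In both cases the ranking agrees with ours for every
$r\ge0$.
\end{remark}

\subsection{Analysis under resource augmentation}
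For $i\le j$, define the \emph{mutual delay} $d_{ij}(t)$ as follows. If
$J_i$ and $J_j$ are both alive, it is the service rate of the
higher-ranked one times the weight of the lower-ranked one; in particular
$d_{jj}=v_jw_j$. Otherwise it is zero. The next proposition is the only
place where the choice of ranking matters.

\begin{prop}\label{prop:pair}
Under Assumption~\ref{as}, for $i\le j$ and every fixed $\tau\ge a_j$,
\[
\E\int_\tau^\infty d_{ij}\,dt\le w_iP_j\Pr(f_i>\tau).
\]
\end{prop}

\begin{proof}
The function $\mu=\min\{w_jU_i,\,w_iU_j\}$ is non-increasing. It is at
most $w_iP_j$, and it is zero from $f_i$ on. So it suffices to bound the
left side by $\E\mu(\tau)$. For $i=j$, this follows from \eqref{eq:drift}.

For $i<j$, let $H_i$ indicate that both jobs are alive and $J_i$ ranks
higher, and define $H_j$ likewise. The minimum is attained by the term
containing the $U$ of the higher-ranked job. When that term falls, $\mu$
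falls at least as much. This is clear at a jump. Between jumps, the
derivative of $\mu$ equals that of a term attaining it, almost everywhere.
Thus
\[
H_i\,w_j(-dU_i)+H_j\,w_i(-dU_j)\le-d\mu .
\]
Integrate over $(\tau,\infty)$, take expectations and apply
\eqref{eq:drift}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and let Assumption~\ref{as} hold. Against any benchmark
that gives each task at most $C$ machines, fluid SRPTMS+C at speed
$1+\eps$ satisfies
\[
\ALG\le\frac{2}{1-\eps}\cdot\frac{C+1+\eps}{\eps^2}\,\OPT .
\]
\end{theorem}

The proof estimates the total mutual delay,
\[
D=\frac1M\,\E\int\sum_{i\text{ alive}}v_iW_i\,dt
 =\frac1M\,\E\int\sum_{i\le j}d_{ij}\,dt,
\]
from both sides. The first expression is large because the algorithm
serves only jobs that outrank most of the weight.

\begin{lemma}\label{lem:lower}
$D\ge(1+\eps)(1-\frac\eps2)\ALG-\frac C\eps\OPT$.
\end{lemma}

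The second expression is small, as one sees by splitting each pair's delay
at the time when the benchmark completes the later arrival.

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{as}, $D\le\ALG+\frac{1+\eps}{\eps}\OPT$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The total service rate is at least $1$ whenever a job is alive, so $\ALG$
is finite. Since $(1+\eps)(1-\frac\eps2)-1=\frac{\eps(1-\eps)}2$, the two
lemmas give
\[
\frac{\eps(1-\eps)}2\,\ALG\le\frac{C+1+\eps}{\eps}\,\OPT.\qedhere
\]
\end{proof}

\begin{corollary}
The bound of Theorem~\ref{thm:main} holds without Assumption~\ref{as} in
each of the following cases:
\begin{enumerate}
\item[(i)] workloads are revealed on arrival, and $U_i$ is the true
remaining workload;
\item[(ii)] workloads stay hidden, and the fluid algorithm ranks $J_j$
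above $J_i$ whenever $j>i$.
\end{enumerate}
\end{corollary}

\begin{proof}
Give both schedules the same workloads and condition on them, so that they
are constants. Case (i) is then Theorem~\ref{thm:main}. In case (ii),
$d_{ij}=w_iv_j$ while both jobs are alive, which gives
Proposition~\ref{prop:pair} directly. The rest of the proof is unchanged.
\end{proof}

\section{Limits of the performance bound}\label{sec:limits}
The following counterexamples account for the main differences between
Theorem~\ref{thm:main} and the statement in \cite{XL}. Their benchmarks
use whole machines and never preempt, so they are also admissible in the
model of \cite{XL}.

\begin{theorem}\label{thm:limits}
Let the algorithm run at speed $1+\eps$.
\begin{enumerate}
\item[(a)] For every $0<\eps<1$ and $r\ge0$, the non-preemptive SRPTMS+C
of \cite{XL} has unbounded ratio, even with constant workloads and $C=1$.
\item[(b)] For $\eps\le\frac1{11}$ and $r>0$, the fluid algorithm with the
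ranking \eqref{eq:XL} has unbounded ratio over general workload
distributions, even with $C=1$.
\item[(c)] For $\eps\le\frac1{11}$, the ratio of fluid SRPTMS+C has no
bound that depends on $\eps$ alone, even with constant workloads.
\item[(d)] With constant workloads and $C=1$, the worst-case ratio of
fluid SRPTMS+C is at least $1/(512\eps^2)$ for $\eps\le\frac1{32}$, and it
tends to infinity as $\eps\to1$.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:limits}. They play no part in
the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
The guarantee stated for SRPTMS+C fails as printed. For fixed $C$, an
$O(1/\eps^2)$ bound does hold for the fluid scheduler under
Assumption~\ref{as}, and its order is tight as $\eps\to0$. The proof needs
one inequality about a pair of jobs and two estimates of the same sum. We
have neither proved nor refuted the bound for three intermediate
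preemptive variants: shares rounded to whole machines, the ranking
\eqref{eq:XL} with whole-task counts and constant workloads, and that
ranking with $r=0$ and general distributions.

\appendix

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\begin{proof}
Every point of $(W_i-w_i,W_i]$ is at most $W_i$. So \eqref{eq:share} gives
\[
\sum_i g_iW_i\ge\frac{M}{\eps W}\int_{(1-\eps)W}^{W}u\,du
=M\Bigl(1-\frac\eps2\Bigr)W .
\]
A job that is not cloned has $v_i=(1+\eps)g_i$. A cloned job has
$g_iW_i\le Mw_i/\eps$. Hence
\begin{equation}\label{eq:instant}
\frac1M\sum_i v_iW_i\ge(1+\eps)\Bigl[\Bigl(1-\frac\eps2\Bigr)W
-\frac1\eps\sum_{i\text{ cloned}}w_i\Bigr].
\end{equation}

Let $L_i$ be the largest map workload of $J_i$ plus its largest reduce
workload. While $J_i$ is cloned, every unfinished task of its current
phase is served at rate at least $1+\eps$. So it is cloned for a total
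time of at most $L_i/(1+\eps)$. The benchmark serves each task at rate at
most $C$, so $\E L_i\le C\,\E[f_i^*-a_i]$. Now integrate
\eqref{eq:instant}, take expectations, and use $\ALG=\E\int W\,dt$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}
\begin{proof}
For $i\le j$, split $\int d_{ij}\,dt$ at the time $f_j^*$.

\emph{Before $f_j^*$.} Whichever of the two jobs ranks higher,
\eqref{eq:share} gives $d_{ij}\le(1+\eps)Mw_iw_j/(\eps W)$. Summing over
the alive $i\le j$ gives at most $(1+\eps)Mw_j/\eps$. Integrate over
$(a_j,f_j^*]$ and sum over $j$. These parts contribute at most
$\frac{1+\eps}{\eps}\OPT$ to $D$.

\emph{After $f_j^*$.} The two schedules are independent, so we may apply
Proposition~\ref{prop:pair} with $\tau=f_j^*$. These parts contribute at
most
\begin{equation}\label{eq:late}
\frac1M\sum_i w_i\sum_{j\ge i}P_j\Pr(f_j^*<f_i).
\end{equation}
For every fixed $t\ge a_i$,
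\[
\sum_{j\ge i}P_j\Pr(f_j^*<t)\le\sum_{j\ge i}\E[P_j-U_j^*(t)]\le M(t-a_i).
\]
Indeed, by \eqref{eq:drift} the middle sum is the expected service that
the benchmark gives these jobs by time $t$, and none of them arrives
before $a_i$. By independence we may put $t=f_i$ and average. So
\eqref{eq:late} is at most $\sum_i w_i\E[f_i-a_i]=\ALG$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}\label{app:limits}
A \emph{thin job of size $p$} has one map task and one reduce task, each
of workload $p/2$. Weights are $1$ unless stated otherwise. The streams of
shrinking jobs below are modelled on the classical lower bounds for Round
Robin \cite{MPT,KP,Ed}.

\begin{proof}[Proof of (a)]
Let $M=2$ and $L>1$. At time $0$ a job arrives with two map tasks and one
reduce task, each of workload $2L$. At time $1$ a thin job of size $2$ and
weight $L$ arrives. The algorithm starts both map tasks at time $0$, and
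they hold both machines until time $2L/(1+\eps)>L$. So $\ALG\ge L(L-1)$.
Giving each job its own machine costs $6L+2L$. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Both parts use one instance, which we first describe for $M=1$. For
$0\le k\le K$, \emph{level} $k$ consists of $5^k$ thin jobs of size
$p_k=20^{-k}$. The level-$0$ job arrives at time $0$. Let $I_1,\dots,I_K$
be consecutive intervals starting at $0$, with $|I_k|=4^{-k}$. The jobs of
level $k\ge1$ arrive $p_k$ apart, beginning at the start of $I_k$. The
benchmark runs each of these on arrival and the level-$0$ job last. Its
cost is at most $\frac13+\frac43=\frac53$.

Suppose that the algorithm's total service rate is at most $2$, and that
\begin{itemize}
\item[$(*)$] a job in its Map phase ranks below every alive job of a lower
level.
\end{itemize}
We show by induction that level $k-1$ is unserved at the start of $I_k$.
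This is clear for $k=1$. If it holds for $k$, the service during $I_k$ is
at most $2\cdot4^{-k}$, half the total size of level $k-1$. So at least
$5^{k-1}/2$ jobs of that level stay alive throughout $I_k$. Level $k$ has
only $5^k$ jobs, so the lower levels hold at least a fraction
$\frac1{11}\ge\eps$ of the alive weight. By $(*)$ and \eqref{eq:share},
level $k$ is not served during $I_k$. This completes the induction.

The cost incurred during $I_K$ is therefore at least
$4^{-K}5^{K-1}/2=(5/4)^K/10$, which is unbounded in $K$. It remains to
arrange the two suppositions.

For (b), keep $M=1$, so that the service rate is $1+\eps\le2$.
Independently and with probability $q$, increase each reduce workload of
level $k$ by $2k/(r\sqrt{q(1-q)})$. Then $r\sigma=2k$ for that task, while
the increase in its mean tends to $0$ with $q$. For small $q$, a level-$k$
job in its Map phase has $\hat U\ge2k$, and every job of a lower level has
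$\hat U<2k$. This gives $(*)$, however partly served tasks are counted.
Larger workloads do not affect the induction. If the benchmark keeps its
order, each of its completions is delayed by at most the total added
workload, whose mean tends to $0$ with $q$.

For (c), let $\theta_k=100^{k-K}$. Multiply the workloads of level $k$ by
$\theta_kM$, and give its tasks the speedup function
$\min\{x,\,1+\theta_k(x-1)\}$. Measure the service of level $k$ in units
of $\theta_kM$, so that the sizes are again $p_k$. In these units the
benchmark, using $C=M$ copies, serves a job at rate at least $1$. With $n$
jobs in all, the algorithm's total rate is at most
$(1+\eps)(1+n/(\theta_0M))$, which is below $2$ for large $M$. Finally, a
level-$k$ job in its Map phase has unscaled remaining workload at least
$\theta_kMp_k/2$. This exceeds $\theta_\ell Mp_\ell$ for every $\ell<k$,
which gives $(*)$.
\end{proof}

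\begin{proof}[Proof of (d)]
\emph{Small $\eps$.} Let $M=\lceil1/\eps\rceil$ and $B=1/(32\eps^2)$, and
take an integer $T\ge B/\eps^2$. All speedup functions equal $2-1/x$ for
$x\ge1$. At each integer time in $[0,T)$ a \emph{wide} job arrives, with
$M-1$ map tasks and $M-1$ reduce tasks of workload $\frac12$. At each
multiple of $\frac1{32}$ in $[0,T)$ a thin job of size $\frac1{32}$
arrives. The benchmark runs every job on arrival without clones, at cost
$2T$. It suffices to show that $\ALG\ge BT/8$.

This is immediate if $W>B$ for a total time of at least $T/8$, so suppose
otherwise. A thin job is served at rate at most $4$, so some thin job is
alive for at least a quarter of $[0,T]$. Hence, for a time of at least
$T/8$ within $[0,T]$, a thin job is alive and $W\le B$. At such times the
top-ranked job has remaining workload at most $\frac1{32}$, and by
\eqref{eq:share} it holds at least $32\eps M$ machines. It is then served
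at rate at least $1$, so each wide job plays this role for at most
$\frac1{32}$ time units.

Thin jobs thus hold at least $32\eps M$ machines for a time of at least
$3T/32$. By time $T$, the wide jobs receive service at most
\[
(1+\eps)(1-3\eps)MT\le(1-2\eps)MT .
\]
Their total workload is $(M-1)T\ge(1-\eps)MT$, so at least $\eps MT$
remains. The total service rate is at most $2M$, and each wide job has
workload below $M$. So at least $\eps T/2$ jobs stay alive for a further
time $\eps T/4$. This gives $\ALG\ge\eps^2T^2/8\ge BT/8$.

\emph{$\eps$ near $1$.} Let $M=1$ and fix $N\ge3$. Two thin jobs of size
$1$ arrive at time $0$. Let $I_3,\dots,I_N$ be consecutive intervals
starting at $0$, with $|I_k|=p_k=\frac1{(k-1)(k-2)}$. A thin job of size
$p_k$ arrives at the start of $I_k$. Since $\sum_kp_k\le1$, running these
on arrival and the first two jobs last costs at most $1+2+3=6$.

Until the algorithm first completes a job, $k$ jobs are alive during
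$I_k$. Each is served at rate at most $\rho/k$, where
$\rho=(1+\eps)/\eps$. By telescoping,
$\sum_{\ell=k}^Np_\ell/\ell<p_k/2$ for $3\le k\le N$. Since $\rho\to2$ as
$\eps\to1$, for all $\eps$ close enough to $1$ no job completes before
$I_N$ ends. Then
\[
\ALG\ge\sum_{k=3}^Nkp_k\ge\sum_{k=3}^N\frac1{k-2},
\]
which is unbounded in $N$.
\end{proof}

\end{document}
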